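\documentclass[final]{siamltex}
\usepackage{amssymb,amsmath}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb{C}}

\title{Sharp bounds and comparisons for the condition numbers of multiple eigenvalues of matrix polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anguas, Bueno and Dopico computed the Stewart-Sun condition number of a simple eigenvalue of a regular matrix polynomial and compared it with the Dedieu-Tisseur and the non-homogeneous condition numbers. We remove the assumption of simplicity. An eigenvalue of multiplicity $m$ has $m$ H\"older condition numbers of each kind, one for each of the ordered distances to the eigenvalues that split from it. The available formulas cover those associated with the largest Jordan blocks. We prove an explicit upper bound for all $m$ of them, which is the best possible for every Jordan structure. The bound is an equality whenever the sizes of the blocks involved differ by at most one, and this can fail when they differ by two. Under a mild condition on the weights, we also express every condition number exactly as a constrained maximum. Finally, for any Jordan structure, we show that the two homogeneous condition numbers are equivalent, with constants independent of the size of the matrices, and we relate the Stewart-Sun numbers exactly to the non-homogeneous ones.
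\end{abstract}

\section{Introduction}
Consider a matrix polynomial of grade $k\geq1$, written in non-homogeneous and in homogeneous form as
$$P(\lambda)=\sum_{i=0}^k\lambda^iB_i,\qquad P(\alpha,\beta)=\sum_{i=0}^k\alpha^i\beta^{k-i}B_i,\qquad B_i\in\C^{n\times n}.$$
We always assume that $P$ is regular, that is, that its determinant is not identically zero. Its eigenvalues are the lines $(\alpha_0,\beta_0)$ through the origin of $\C^2$ on which $\det P(\alpha,\beta)$ vanishes or, equivalently, the quotients $\lambda_0=\alpha_0/\beta_0\in\C\cup\{\infty\}$.

The sensitivity of a simple eigenvalue can be measured with the non-homogeneous condition numbers of Tisseur \cite{Tis}, or with the homogeneous ones of Stewart and Sun \cite{SS} and of Dedieu and Tisseur \cite{DT}. Anguas, Bueno and Dopico \cite{ABD} gave a formula for the Stewart-Sun number, showed that the two homogeneous numbers agree within a factor $\sqrt{k+1}$, and found the exact relations with the non-homogeneous numbers (see Theorem \ref{thm:ABD}).

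Suppose now that the eigenvalue has partial multiplicities (Jordan block sizes) $m_1\geq\cdots\geq m_g$, with sum $m$. A perturbation splits it into $m$ eigenvalues, which may move by very different amounts. The largest displacement is governed by the H\"older condition number, studied for matrices in \cite{MBO} and for pencils and polynomials in \cite{KPM,PP}. The worst case of the $j$th largest displacement was determined by Sun \cite{Sun} for semisimple eigenvalues of matrices. Nakatsukasa \cite{Nak} extended this to pencils and to the eigenvalues that split from the blocks of maximal size $m_1$.

For the smaller blocks, the expansions of Lidskii \cite{Lid,MBO} do not give the worst case. If $m_1+\cdots+m_{l-1}<j\leq m_1+\cdots+m_l$, a generic perturbation of size $\epsilon$ produces a $j$th displacement of order $\epsilon^{1/m_l}$. However, perturbations that link several blocks in a cycle, which go back to Wilkinson \cite{Wil}, produce displacements of order $\epsilon^{l/(m_1+\cdots+m_l)}$. This exponent can be read from the Newton diagram analysis of Moro, Burke and Overton \cite{MBO}. Our subject is the constant that multiplies it, which, to our knowledge, has not been determined when $m_l<m_1$. We ask:
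\begin{itemize}
\item what replaces the formula of \cite{ABD} for each of the $m$ condition numbers of an arbitrary eigenvalue?
\item which of the comparisons in \cite{ABD} remain true?
\end{itemize}

Our main result, Theorem \ref{thm:main}, bounds the $j$th Stewart-Sun condition number by
$$\big(\|v\|_1^{\,l}\,\xi_1\cdots\xi_l\big)^{1/(m_1+\cdots+m_l)}.$$
Here $v$ depends only on the eigenvalue and the weights, and $\xi_s$ is the leading coefficient of the $s$th singular value of $P^{-1}$ at the eigenvalue. For the Dedieu-Tisseur number, $\|v\|_1$ is replaced by $\|v\|_2/\sqrt l$. For every Jordan structure there are polynomials attaining these bounds, and all polynomials attain them if $m_1-m_l\leq1$. In particular, this gives closed formulas for all the condition numbers of any eigenvalue whose blocks have size at most two. If $m_1-m_l\geq2$, the numbers $\xi_s$ need not determine the condition numbers. For that case Theorem \ref{thm:exact} gives an exact variational expression, valid for instance when all the weights are positive. The comparisons are in Theorems \ref{thm:comp} and \ref{thm:nonhom}. For $m=1$ all these results reduce to those of \cite{ABD}.

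Section \ref{sec:def} contains the definitions and the earlier results that we extend. The formulas are proved in section \ref{sec:form} and the comparisons in section \ref{sec:comp}. Section \ref{sec:geom} gives a geometric interpretation and examples, and section \ref{sec:concl} concludes.

\section{Condition numbers of multiple eigenvalues of matrix polynomials}\label{sec:def}
We write $a:b$ for the integers from $a$ to $b$. The singular values of a matrix $A$ are $\sigma_1(A)\geq\sigma_2(A)\geq\cdots$, its spectral and Frobenius norms are $\|A\|_2$ and $\|A\|_F$, and $A_I$ is its principal submatrix with index set $I$. Zeros and eigenvalues are counted with multiplicity.

Throughout, $(\alpha_0,\beta_0)$ is an eigenvalue of $P$, normalized by $|\alpha_0|^2+|\beta_0|^2=1$, with partial multiplicities $m_1\geq\cdots\geq m_g\geq1$. We put $m_s=0$ for $s>g$, and
$$M_0=0,\qquad M_r=m_1+\cdots+m_r,\qquad m=M_g.$$
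For $j=1:m$, we define $\ell(j)$ and $\gamma_j$ by
$$M_{\ell(j)-1}<j\leq M_{\ell(j)},\qquad \gamma_j=\ell(j)/M_{\ell(j)}.$$

Given weights $\omega_0,\ldots,\omega_k\geq0$, let $\mathcal V$ be the space of complex perturbations $\Delta P=\sum_i\alpha^i\beta^{k-i}\Delta B_i$ such that $\Delta B_i=0$ whenever $\omega_i=0$. We use the norms
$$\|\Delta P\|_\theta=\max_{\omega_i>0}\frac{\|\Delta B_i\|_2}{\omega_i},\qquad
\|\Delta P\|_h=\Big(\sum_{\omega_i>0}\frac{\|\Delta B_i\|_F^2}{\omega_i^2}\Big)^{1/2}.$$
Let $v$ be the vector with entries $v_i=|\alpha_0|^i|\beta_0|^{k-i}\omega_i$, $i=0:k$. We assume that $v\neq0$.

If $\Delta P$ is small, then $P+\Delta P$ has exactly $m$ eigenvalues in a fixed small neighborhood of $(\alpha_0,\beta_0)$, and they tend to $(\alpha_0,\beta_0)$ as $\Delta P\to0$. We call them the \emph{perturbed eigenvalues}.

\subsection{Non-homogeneous condition numbers}
\begin{definition}
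Let $\lambda_0=\alpha_0/\beta_0$ be finite, and let $d_j(\Delta P)$ be the $j$th largest of the distances $|\tilde\lambda-\lambda_0|$ to the perturbed eigenvalues $\tilde\lambda$. The $j$th absolute condition number of $\lambda_0$ is
$$\kappa_{\rm a}^{(j)}(\lambda_0,P)=\limsup_{\epsilon\to0}\ \sup\Big\{\frac{d_j(\Delta P)}{\epsilon^{\gamma_j}}:\ \|\Delta P\|_\theta\leq\epsilon\Big\}.$$
If $\lambda_0\neq0$, the $j$th relative condition number is $\kappa_{\rm r}^{(j)}(\lambda_0,P)=\kappa_{\rm a}^{(j)}(\lambda_0,P)/|\lambda_0|$.
\end{definition}

In this notation, the results of Sun \cite{Sun} and Nakatsukasa \cite[section 4]{Nak}, who work directly with the leading coefficients of Lidskii's expansions, read as follows. If $k=1$, $l=\ell(j)$ and $m_l=m_1$, then
\begin{equation}\label{eq:nak}
\kappa_{\rm a}^{(j)}(\lambda_0,P)=\Big((\omega_0+|\lambda_0|\omega_1)^l\,\sigma_1(R)\cdots\sigma_l(R)\Big)^{1/(lm_1)},
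\end{equation}
where $R=\lim_{\lambda\to\lambda_0}(\lambda-\lambda_0)^{m_1}P(\lambda)^{-1}$.

\subsection{Homogeneous condition numbers}
The chordal distance between two lines of $\C^2$ is
$$\chi\big((\alpha,\beta),(\alpha',\beta')\big)=\frac{|\alpha\beta'-\beta\alpha'|}{\sqrt{|\alpha|^2+|\beta|^2}\sqrt{|\alpha'|^2+|\beta'|^2}}.$$

\begin{definition}\label{def:hom}
Let $\chi_j(\Delta P)$ be the $j$th largest of the chordal distances from $(\alpha_0,\beta_0)$ to the perturbed eigenvalues. For $\star\in\{\theta,h\}$, we set
$$\kappa_\star^{(j)}=\limsup_{\epsilon\to0}\ \sup\Big\{\frac{\chi_j(\Delta P)}{\epsilon^{\gamma_j}}:\ \|\Delta P\|_\star\leq\epsilon\Big\}.$$
We call $\kappa_\theta^{(j)}$ the $j$th Stewart-Sun condition number and $\kappa_h^{(j)}$ the $j$th Dedieu-Tisseur condition number.
\end{definition}

For $m=1$ these are the usual condition numbers, and the following is known.

\begin{theorem}\label{thm:ABD}{\rm\cite[sections 2 and 3]{ABD}}
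Let $(\alpha_0,\beta_0)$ be simple, with right and left eigenvectors $x$ and $y$. Then
$$\kappa_\theta^{(1)}=\frac{\|v\|_1\|x\|_2\|y\|_2}{|y^*(\overline{\beta_0}\,\partial_\alpha P-\overline{\alpha_0}\,\partial_\beta P)(\alpha_0,\beta_0)\,x|},\qquad
\frac1{\sqrt{k+1}}\leq\frac{\kappa_h^{(1)}}{\kappa_\theta^{(1)}}=\frac{\|v\|_2}{\|v\|_1}\leq1,$$
and $\kappa_\theta^{(1)}=\kappa_{\rm a}^{(1)}(\lambda_0,P)/(1+|\lambda_0|^2)$ if $\lambda_0$ is finite.
\end{theorem}

To treat finite and infinite eigenvalues together, we use a local coordinate $z$. Let $\alpha(z)=\alpha_0+\overline{\beta_0}z$, $\beta(z)=\beta_0-\overline{\alpha_0}z$, and
$$Q(z)=P(\alpha(z),\beta(z)),\qquad E(z)=\Delta P(\alpha(z),\beta(z)).$$
We identify $\Delta P$ with $E$. The polynomial $Q$ has degree at most $k$ and partial multiplicities $m_1,\ldots,m_g$ at $z=0$. The perturbed eigenvalues correspond to the $m$ small zeros $z_1(E),\ldots,z_m(E)$ of $\det(Q+E)$, which we order by nonincreasing modulus. Since $\chi_j=|z_j|/\sqrt{1+|z_j|^2}$, we may replace $\chi_j$ by $|z_j|$ in Definition \ref{def:hom}.

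It is known that the local Smith form gives the orders of the singular values of an analytic matrix; see, e.g., \cite{KM}. We need a normalization of that form which also displays their leading coefficients.

\begin{lemma}\label{lem:local}
Let $Z(z)={\rm diag}(z^{-m_1},\ldots,z^{-m_n})$. There are matrices $X(z)$ and $Y(z)$, analytic near $0$ and unitary at $z=0$, and a matrix $\Xi={\rm diag}(\xi_1,\ldots,\xi_n)$, such that
$$Q(z)^{-1}=X(z)\,\Xi\,Z(z)\,Y(z).$$
The $\xi_s$ are positive, $\xi_s\geq\xi_{s+1}$ whenever $m_s=m_{s+1}$, and
\begin{equation}\label{eq:xi}
\xi_s=\lim_{z\to0}|z|^{m_s}\sigma_s\big(Q(z)^{-1}\big).
\end{equation}
\end{lemma}

\begin{proof}
The local Smith form \cite{GLR} gives $Q^{-1}=X_1ZY_1$, with $X_1$ and $Y_1$ analytic and invertible near $0$. Choose a constant upper triangular $R$ such that $X_1(0)R^{-1}$ is unitary. The matrix $Z^{-1}RZ$ has entries $z^{m_s-m_t}R_{st}$, so it is analytic and invertible. Thus $Q^{-1}=X_2ZY_2$, where $X_2=X_1R^{-1}$ and $Y_2=(Z^{-1}RZ)Y_1$.

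Next, choose a constant lower triangular $L$ such that $L^{-1}Y_2(0)$ is unitary. Then $ZLZ^{-1}$ is analytic and invertible. Its value $L_0$ at $0$ is block diagonal, with one block for each value of $m_s$. Take a blockwise singular value decomposition $L_0=U\Xi V$. As $V$ commutes with $Z$, the matrices $X=X_2(ZLZ^{-1})L_0^{-1}U$ and $Y=VL^{-1}Y_2$ give the factorization.

For small $z$ the numbers $\xi_s|z|^{-m_s}$ are nonincreasing in $s$, and the singular values of $X(z)$ and $Y(z)$ are $1+O(|z|)$. This proves \eqref{eq:xi}.
\end{proof}

For a simple eigenvalue, $\xi_1=\|x\|_2\|y\|_2/|y^*Q'(0)x|$. Hence the first formula in Theorem \ref{thm:ABD} says that $\kappa_\theta^{(1)}=\|v\|_1\xi_1$.

\section{Formulas for the homogeneous condition numbers}\label{sec:form}
The next theorem is the main result of the paper.

\begin{theorem}\label{thm:main}
Let $(\alpha_0,\beta_0)$ be any eigenvalue of a regular matrix polynomial $P$. Let $1\leq j\leq m$ and $l=\ell(j)$. Then
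\begin{equation}\label{eq:main}
\kappa_\theta^{(j)}\leq\Big(\|v\|_1^{\,l}\,\xi_1\cdots\xi_l\Big)^{1/M_l},\qquad
\kappa_h^{(j)}\leq\bigg(\Big(\frac{\|v\|_2}{\sqrt l}\Big)^{l}\xi_1\cdots\xi_l\bigg)^{1/M_l}.
\end{equation}
Both bounds are equalities, and the upper limits in Definition {\rm\ref{def:hom}} are limits, if either of the following holds:
\begin{itemize}
\item[{\rm(a)}] $m_1-m_l\leq1$;
\item[{\rm(b)}] $P$ is unitarily equivalent to a direct sum of matrix polynomials, in each of which $(\alpha_0,\beta_0)$ has geometric multiplicity at most one.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:sharp}\rm
Let $N_d$ be the nilpotent Jordan block of size $d$. For any grade $k$ and any $(\alpha_0,\beta_0)$, the polynomial $P$ for which $Q(z)=\bigoplus_{s=1}^g\xi_s^{-1}(zI-N_{m_s})$ satisfies (b). Therefore, for no Jordan structure can \eqref{eq:main} be improved in terms of the quantities that appear in it.
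\end{remark}

In the rest of this section we fix $j$ and $\star\in\{\theta,h\}$, and we abbreviate
$$l=\ell(j),\quad M=M_l,\quad \gamma=\frac lM,\quad \mu=\frac Ml,\quad \eta_\theta=\|v\|_1,\quad \eta_h=\frac{\|v\|_2}{\sqrt l}.$$
The bound in \eqref{eq:main} is then $K_\star:=(\eta_\star^l\,\xi_1\cdots\xi_l)^{1/M}$. We have $\|E(0)\|_2\leq\|v\|_1\|E\|_\theta$ and $\|E(0)\|_F\leq\|v\|_2\|E\|_h$. With the arithmetic-geometric mean inequality, these give
\begin{equation}\label{eq:eta}
\sigma_1(E(0))\cdots\sigma_l(E(0))\leq\eta_\star^l\qquad\text{if }\|E\|_\star\leq1.
\end{equation}

\subsection{Reduction to a family of scalar polynomials}
Let $F=YEX$, and let $e_r(z,E)$ be the sum of the principal $r\times r$ minors of $Q^{-1}E$, with $e_0=1$. Since $Q^{-1}E$ is similar to $\Xi ZF$,
\begin{equation}\label{eq:er}
e_r(z,E)=\sum_{|I|=r}\xi_I\,z^{-m_I}\det F_I(z),\qquad \xi_I=\prod_{s\in I}\xi_s,\quad m_I=\sum_{s\in I}m_s.
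\end{equation}
In particular, $e_r$ has a pole of order at most $M_r$ at $z=0$. For $i=1:m$, we define
$$f_i(E)=\text{the coefficient of $z^{-i}$ in the Laurent expansion of }e_{\ell(i)}(z,E).$$
This is a homogeneous polynomial of degree $\ell(i)$ on $\mathcal V$. The orders in the next lemma correspond to the Newton envelope of \cite{MBO}.

\begin{lemma}\label{lem:coef}
Write $\prod_{i=1}^m(z-z_i(E))=z^m+\sum_{i=1}^mc_i(E)z^{m-i}$. Each $c_i$ is holomorphic near $E=0$, and $c_i(E)=f_i(E)+O(\|E\|_\star^{\ell(i)+1})$.
\end{lemma}

\begin{proof}
By the Weierstrass preparation theorem, the $c_i$ are holomorphic and $\det(Q+E)=U(z,E)(z^m+\sum_ic_i(E)z^{m-i})$, where $U$ is holomorphic and nonzero near $(0,0)$. Dividing by $\det Q=U(z,0)z^m$, we get
$$1+\sum_{i=1}^mc_i(E)z^{-i}=\frac{U(z,0)}{U(z,E)}\sum_{r=0}^ne_r(z,E).$$
The quotient is holomorphic in $z$ and equals $1+O(\|E\|_\star)$. Extract the coefficient of $z^{-i}$ by integrating over a small fixed circle. The terms with $r<\ell(i)$ contribute nothing, because $M_r<i$. The others contribute $f_i(E)+O(\|E\|_\star^{\ell(i)+1})$.
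\end{proof}

For $b\in\C^m$, let $\rho_j(b)$ be the $j$th largest modulus of the roots of $w^m+\sum_ib_iw^{m-i}$. It depends continuously on $b$. We have $\epsilon^{-\gamma}|z_j(\epsilon E)|=\rho_j(b(\epsilon,E))$, where
\begin{equation}\label{eq:scaled}
b_i(\epsilon,E):=\epsilon^{-\gamma i}c_i(\epsilon E)=\epsilon^{\ell(i)-\gamma i}\big(f_i(E)+O(\epsilon)\big),
\end{equation}
uniformly for bounded $E$. This leads us to consider the index sets
$$\mathcal F=\{i\in1:m\ \mid\ i>\mu\,\ell(i)\},\qquad \mathcal E=\{i\in1:m\ \mid\ i=\mu\,\ell(i)\}.$$
Note that $M\in\mathcal E$. The averages $M_r/r$ are nonincreasing, so $i\leq M_{\ell(i)}\leq\mu\,\ell(i)$ whenever $\ell(i)\geq l$. Hence
\begin{equation}\label{eq:F}
i\leq M_{l-1}<j\qquad\text{for all }i\in\mathcal F.
\end{equation}

Let $\mathcal B_\star$ be the set of vectors $b\in\C^m$ for which there is $E\in\mathcal V$ with $\|E\|_\star\leq1$ and
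\begin{equation}\label{eq:B}
f_i(E)=0\ \ (i\in\mathcal F),\qquad b_i=f_i(E)\ \ (i\in\mathcal E),\qquad b_i=0\ \ (i\notin\mathcal E\cup\mathcal F).
\end{equation}
The entries $b_i$ with $i\in\mathcal F$ are unrestricted.

\begin{lemma}\label{lem:red}
There is $b\in\mathcal B_\star$ such that $\kappa_\star^{(j)}=\rho_j(b)$.
\end{lemma}

\begin{proof}
If $\kappa_\star^{(j)}=0$, take $b=0$. Otherwise, choose $\epsilon_\nu\to0$ and $E_\nu\to E$, with $\|E_\nu\|_\star\leq1$, such that $b^\nu=b(\epsilon_\nu,E_\nu)$ satisfies $\rho_j(b^\nu)\to\kappa_\star^{(j)}\in(0,\infty]$. By \eqref{eq:scaled}, $b_i^\nu\to f_i(E)$ for $i\in\mathcal E$, and $b_i^\nu\to0$ for $i\notin\mathcal E\cup\mathcal F$.

Suppose that $\|b^\nu\|_2\to\infty$ along a subsequence. Along a further subsequence, the polynomials $(1+\sum_ib_i^\nu u^i)/\|b^\nu\|_2$ converge to a nonzero polynomial, whose degree is less than $j$ by \eqref{eq:F}. But each of them has $j$ zeros in the disc $|u|\leq1/\rho_j(b^\nu)$, and these radii are bounded. This contradicts Hurwitz's theorem.

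We may therefore assume that $b^\nu\to b$. For $i\in\mathcal F$ the exponent in \eqref{eq:scaled} is negative, so $f_i(E)=0$. Thus $b\in\mathcal B_\star$ and $\rho_j(b)=\kappa_\star^{(j)}$.
\end{proof}

\subsection{The upper bound}
If $m_1>m_l$, the set $\mathcal B_\star$ is unbounded. The key observation is that its unrestricted coefficients lie in a range that is symmetric about $M/2$. The next lemma, proved by an argument of Schur-Cohn type (cf.\ \cite{Mar}), shows that such coefficients cost nothing in the bound.

\begin{lemma}\label{lem:gap}
Let $1\leq d\leq M/2$ and $p(u)=1+\sum_{i=d}^{M-d}b_iu^i+b_Mu^M$. Then $p$ has at most $M-d$ zeros satisfying $|b_M||u|^M<1$.
\end{lemma}

\begin{proof}
This is clear if $b_M=0$. Otherwise, rescale $u$ so that $b_M=1$, and suppose that $p$ has $N>M-d$ zeros in the open unit disc. Let $p^\#(u)=u^M\overline{p(1/\overline u)}$. The values of $b_d$ for which $p=p^\#$, or for which $p$ has a zero on the unit circle, form a set of planar measure zero. A small change in $b_d$ does not decrease $N$, so we may assume that neither happens.

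Consider $\varphi(t)=e^{-{\rm i}Mt/2}p(e^{{\rm i}t})$. By the argument principle, the argument of $\varphi$ increases by $\pi(2N-M)$ on $[0,2\pi]$. Hence $\varphi$ is real at no fewer than $2N-M>M-2d$ points of $[0,2\pi)$. On the other hand,
$$2{\rm i}\,{\rm Im}\,\varphi(t)=e^{-{\rm i}Mt/2}(p-p^\#)(e^{{\rm i}t}),$$
and $p-p^\#$ is $u^d$ times a nonzero polynomial of degree at most $M-2d$. This is a contradiction.
\end{proof}

\begin{proposition}\label{prop:upper}
Every $b\in\mathcal B_\star$ satisfies $\rho_j(b)\leq K_\star$. If $m_1>m_l$, then also $\rho_j(b)^M\leq|b_M|$.
\end{proposition}

\begin{proof}
Let $E$ be as in \eqref{eq:B}. Let $p+1:q$ be the set of indices $s$ with $m_s=m_l$, so that $0\leq p<l\leq q\leq g$. Let $A$ be the leading $q\times q$ submatrix of $F(0)$. Since $X(0)$ and $Y(0)$ are unitary, \eqref{eq:eta} gives
\begin{equation}\label{eq:A}
\sigma_1(A)\cdots\sigma_l(A)\leq\eta_\star^l.
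\end{equation}
For $\max\{p,1\}\leq r\leq q$, a set $I$ with $r$ elements has $m_I=M_r$ if and only if $1:p\subseteq I\subseteq1:q$. So, by \eqref{eq:er},
\begin{equation}\label{eq:top}
f_{M_r}(E)=\sum_{1:p\,\subseteq I\subseteq\,1:q,\ |I|=r}\xi_I\det A_I.
\end{equation}

\emph{Case $m_1=m_l$.} This is the situation of \cite{Sun,Nak}. Here $p=0$, $\mathcal F=\emptyset$ and $\mathcal E=\{m_1,2m_1,\ldots,qm_1\}$. By \eqref{eq:top}, $1+\sum_ib_iu^i=\det(I+u^{m_1}\Xi_{1:q}A)$. Let $\zeta_1,\ldots,\zeta_q$ be the eigenvalues of $\Xi_{1:q}A$, ordered by nonincreasing modulus. Then $\rho_j(b)^{m_1}=|\zeta_l|$, and the product inequalities of Weyl and Horn \cite[section 3.3]{HJ} give
$$\rho_j(b)^M\leq|\zeta_1\cdots\zeta_l|\leq\prod_{s=1}^l\xi_s\,\sigma_s(A)\leq K_\star^M.$$

\emph{Case $m_1>m_l$.} Now $p\geq1$ and $m_l<\mu\leq M/2$. Let $i\in\mathcal E\cup\mathcal F$. Then $i\geq\mu>m_l$. Also $\ell(i)\leq l$, because $M_r<\mu r$ for $r>l$. If $\ell(i)=l$, then $i=M$, and if $\ell(i)<l$, then $i\leq M_{l-1}=M-m_l$. Hence Lemma \ref{lem:gap} applies to $1+\sum_ib_iu^i$ with $d=m_l$. It shows that at most $M_{l-1}<j$ roots of $w^m+\sum_ib_iw^{m-i}$ have modulus larger than $|b_M|^{1/M}$. Therefore
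$$\rho_j(b)^M\leq|b_M|=|f_M(E)|.$$

It remains to bound $f_M(E)$, which we may assume to be nonzero. Consider the $q\times q$ matrix $D={\rm diag}(0,\ldots,0,\xi_{p+1}^{-1},\ldots,\xi_q^{-1})$. Expanding in principal minors and using \eqref{eq:top}, we get
$$\xi_1\cdots\xi_q\,\det(A+\zeta D)=\sum_{r=p}^qf_{M_r}(E)\,\zeta^{q-r}.$$
For $p\leq r<l$ we have $M_r=\mu l-(l-r)m_l>\mu r$. Thus $M_r\in\mathcal F$ and $f_{M_r}(E)=0$. So the polynomial above has degree exactly $q-l$ and leading coefficient $f_M(E)$.

By the generalized Schur decomposition \cite{SS}, the pair $(A,D)$ is unitarily equivalent to a pair $(S,T)$ of upper triangular matrices. In view of the degree, exactly $l$ diagonal entries of $T$ vanish, and
$$|f_M(E)|=\xi_1\cdots\xi_q\prod_{T_{ss}=0}|S_{ss}|\prod_{T_{ss}\neq0}|T_{ss}|.$$
A product of $r$ diagonal entries of a triangular matrix is one of its $r\times r$ minors, so its modulus is at most the product of the $r$ largest singular values. Hence the first product is at most $\eta_\star^l$, by \eqref{eq:A}. The second is at most $(\xi_{l+1}\cdots\xi_q)^{-1}$, because $\xi_{p+1}\geq\cdots\geq\xi_q$. Thus $|f_M(E)|\leq K_\star^M$.
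\end{proof}

Lemma \ref{lem:red} and Proposition \ref{prop:upper} prove \eqref{eq:main}.

\subsection{Perturbations that attain the bound}
We link the $l$ largest blocks in a cycle. In case (a) the order of the blocks along the cycle matters. We distribute the two sizes as evenly as possible, as in a Christoffel word, and then apply a diagonal scaling in the manner of Lidskii \cite{Lid,MBO}.

\begin{proposition}\label{prop:lower}
Under condition {\rm(a)} or {\rm(b)} of Theorem {\rm\ref{thm:main}}, there is $E\in\mathcal V$ with $\|E\|_\star=1$ and $\liminf_{\epsilon\to0}\epsilon^{-\gamma}|z_j(\epsilon E)|\geq K_\star$.
\end{proposition}

\begin{proof}
Let $G$ be a constant matrix, specified below, with $l$ singular values equal to one and the others zero. Choose $\zeta_i$ with $|\zeta_i|=1$ and $\zeta_i\alpha_0^i\beta_0^{k-i}\geq0$, and put
$$\Delta B_i=\zeta_i\omega_iG\quad\text{if }\star=\theta,\qquad
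\Delta B_i=\frac{\zeta_i\omega_iv_i}{\sqrt l\,\|v\|_2}\,G\quad\text{if }\star=h.$$
Then $\|E\|_\star=1$ and $E(z)=\phi(z)G$, where $\phi$ is a scalar polynomial with $\phi(0)=\eta_\star$. Let $\delta=\epsilon^\gamma$, so that $\epsilon=\delta^\mu$. We will choose $G$ so that
\begin{equation}\label{eq:limit}
\det\big(I+\epsilon\,Q(\delta w)^{-1}E(\delta w)\big)\longrightarrow1+(-1)^{l-1}K_\star^Mw^{-M}\qquad(\epsilon\to0),
\end{equation}
locally uniformly for $w\neq0$. By Hurwitz's theorem, $M$ of the numbers $|z_i(\epsilon E)|/\delta$ then tend to $K_\star$. As $j\leq M$, this proves the claim.

Assume (a). The integers $\lfloor r\mu\rfloor-\lfloor(r-1)\mu\rfloor$, $r=1:l$, belong to $\{m_l,m_l+1\}$ and add up to $M$. The same is true of $m_1,\ldots,m_l$. So there is an ordering $s_1,\ldots,s_l$ of $1:l$ with $m_{s_r}=\lfloor r\mu\rfloor-\lfloor(r-1)\mu\rfloor$. Let $\pi$ be the cycle $s_1\mapsto s_2\mapsto\cdots\mapsto s_l\mapsto s_1$. Let $\tau_{s_r}$ be the fractional part of $(r-1)\mu$, and let $\tau_s=0$ for $s>l$. Since $l\mu$ is an integer,
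\begin{equation}\label{eq:tau}
0\leq\tau_s<1\quad(s=1:n),\qquad \tau_{\pi(s)}=\tau_s+\mu-m_s\quad(s=1:l).
\end{equation}
Let $\Pi$ be the $n\times n$ matrix with ones in the positions $(s,\pi(s))$, $s=1:l$, and zeros elsewhere. Take $G=Y(0)^*\,\Pi\,X(0)^*$, so that $F(z)=\eta_\star\Pi+O(z)$. Conjugating $\epsilon\,\Xi ZF$ by ${\rm diag}(\delta^{\tau_1},\ldots,\delta^{\tau_n})$, we see that the determinant in \eqref{eq:limit} is $\det(I+C)$, where
$$C_{st}=\xi_s\,w^{-m_s}\,\delta^{\mu-m_s+\tau_s-\tau_t}\,F_{st}(\delta w).$$
If $s\leq l$, the exponent of $\delta$ is $\tau_{\pi(s)}-\tau_t>-1$, by \eqref{eq:tau}. If $s>l$, it is also larger than $-1$, because $m_s\leq\mu$. In the positions $(s,\pi(s))$ the exponent is zero, and $C_{st}\to\eta_\star\xi_sw^{-m_s}$. In all the other positions $F_{st}(\delta w)=O(\delta)$, so $C_{st}\to0$. The limit of $C$ is thus a weighted cycle of length $l$, and \eqref{eq:limit} follows.

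Assume (b). Both norms are unitarily invariant, so we may suppose that $Q$ is itself the direct sum. By Lemma \ref{lem:local}, applied to each summand, and by \eqref{eq:xi}, the summands that are singular at $0$ can be labeled $Q_1,\ldots,Q_g$ so that
$$Q_s(z)^{-1}=\xi_sz^{-m_s}\big(x_sy_s^*+O(z)\big),\qquad\|x_s\|_2=\|y_s\|_2=1.$$
Pad $x_s$ and $y_s$ with zeros to vectors in $\C^n$. Then $\hat X=[x_1,\ldots,x_l]$ and $\hat Y=[y_1,\ldots,y_l]$ have orthonormal columns, and $\hat X^*Q^{-1}\hat Y$ is diagonal, with entries $\xi_sz^{-m_s}(1+O(z))$. Take $G=\hat Y\hat\Pi\hat X^*$, where $\hat\Pi$ is the permutation matrix of a cycle of length $l$. Then
\begin{align*}
\det(I+\epsilon Q^{-1}E)&=\det\big(I+\epsilon\phi\,\hat X^*Q^{-1}\hat Y\hat\Pi\big)\\
&=1+(-1)^{l-1}\epsilon^lK_\star^Mz^{-M}(1+O(z)),
\end{align*}
which gives \eqref{eq:limit}.
\end{proof}

The proof of Theorem \ref{thm:main} is now complete.

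\subsection{An exact expression for every Jordan structure}
We now show that nothing is lost in the reduction to $\mathcal B_\star$, provided that the weights satisfy
\begin{equation}\tag{W}
\omega_0,\ldots,\omega_{k-1}>0\text{ and }\beta_0\neq0,\qquad\text{or}\qquad\omega_1,\ldots,\omega_k>0\text{ and }\alpha_0\neq0.
\end{equation}
This holds when all the weights are positive. It also holds for monic polynomials in which only the leading coefficient is left unperturbed, and so for the standard eigenvalue problem.

\begin{theorem}\label{thm:exact}
Assume {\rm(W)}. For $j=1:m$ and $\star\in\{\theta,h\}$, the upper limit in Definition {\rm\ref{def:hom}} is a limit, and
$$\kappa_\star^{(j)}=\max_{b\in\mathcal B_\star}\rho_j(b)>0.$$
If, in addition, $m_1>m_l$ and $\gcd(l,M_l)=1$, where $l=\ell(j)$, then
\begin{equation}\label{eq:coprime}
\kappa_\star^{(j)}=\max\big\{|f_{M_l}(E)|^{1/M_l}:\ \|E\|_\star\leq1,\ f_i(E)=0\text{ for }i\in\mathcal F\big\}.
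\end{equation}
\end{theorem}

In particular, under (W), $\gamma_j$ is the only exponent that gives a finite nonzero condition number.

The proof uses two lemmas about the map $f=(f_1,\ldots,f_m)$. The first is a version for matrix polynomials of a theorem of Panyushev, Premet and Yakimova \cite[section 5]{PPY}. They showed that the initial forms of the coefficients of the characteristic polynomial, on a transversal slice at a nilpotent matrix, form a regular sequence. The use of antidiagonals in Step 3 is their idea.

\begin{lemma}\label{lem:sub}
Under {\rm(W)}, there is a subspace $\mathcal U\subseteq\mathcal V$ of dimension $m$ on which $f$ vanishes only at $0$.
\end{lemma}

\begin{proof}
\emph{Step 1.} Let $\mathcal R$ be the space of $g\times g$ matrix polynomials whose $(s,t)$ entry has degree less than $\min\{m_s,m_t\}$. Let $\mathcal T:\mathcal V\to\mathcal R$ be the linear map that truncates accordingly the Taylor series of the entries of the leading $g\times g$ block of $F=YEX$. If $|I|=\ell(i)=r$, then
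$$m_I-i<m_I-M_{r-1}\leq\min_{s\in I}m_s.$$
By \eqref{eq:er}, only sets $I\subseteq1:g$ contribute to $f_i(E)$, and they do so only through $\mathcal TE$. Thus $f=\hat f\circ\mathcal T$, where $\hat f$ is defined on $\mathcal R$ by the same formula in terms of $F$.

\emph{Step 2: $\mathcal T$ is surjective.} The composition of $\mathcal T$ with a linear functional on $\mathcal R$ has the form $E\mapsto{\rm res}_{z=0}\,{\rm tr}(HYEX)$. Here $H$ is an $n\times n$ matrix representing the functional, and $H_{st}$ is a linear combination of the powers $z^{-d}$, $1\leq d\leq\min\{m_s,m_t\}$. Suppose that the composition is zero. We must show that $H=0$.

By (W), one of the choices $\psi=\beta(z)$ or $\psi=\alpha(z)$ has $\psi(0)\neq0$ and $\psi G\in\mathcal V$ for every matrix polynomial $G(z)$ of degree at most $k-1$. Hence the coefficients of $z^{-1},\ldots,z^{-k}$ in $W=\psi XHY$ vanish. If $W_-$ is the principal part of $W$, it follows that $QW_-$ contains only negative powers of $z$. But $QW=\psi\,Y^{-1}\Xi^{-1}(Z^{-1}H)Y$ is analytic at $0$, and therefore so is $QW_-$. Thus $QW_-=0$, and $W_-=0$ by regularity. Then $H$ is analytic at $0$, so $H=0$.

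\emph{Step 3.} For $r=1:g$, let $\mathcal R_r\subseteq\mathcal R$ consist of the matrices supported on the antidiagonal $s+t=r+1$. On this antidiagonal, $\min\{m_s,m_t\}\geq m_r$. Let $F\in\mathcal R_1\oplus\cdots\oplus\mathcal R_r$. Its only principal $r\times r$ minor that can be nonzero is the leading one, which equals $\pm\prod_{s=1}^rF_{s,r+1-s}$. So $\hat f_i(F)=0$ for all $i=M_{r-1}+1:M_r$ if and only if $z^{m_r}$ divides this product. Equivalently, the component of $F$ in $\mathcal R_r$ lies in one of the subspaces
$$\{G\in\mathcal R_r:\ z^{d_s}\text{ divides }G_{s,r+1-s},\ s=1:r\},\qquad d_s\geq0,\quad d_1+\cdots+d_r=m_r.$$
These are finitely many subspaces of codimension $m_r$. Hence some subspace $\mathcal U_r\subseteq\mathcal R_r$ of dimension $m_r$ meets each of them only at $0$.

If $0\neq F\in\mathcal U_1\oplus\cdots\oplus\mathcal U_g$, then $\hat f(F)\neq0$, as we see by taking the largest $r$ for which the component of $F$ in $\mathcal U_r$ is nonzero. By Step 2, we can take for $\mathcal U$ a subspace that $\mathcal T$ maps isomorphically onto this direct sum.
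\end{proof}

\begin{lemma}\label{lem:real}
Assume {\rm(W)}.
\begin{itemize}
\item[{\rm(i)}] Let $E_0\in\mathcal V$, and let $y(\epsilon)\in\C^m$ tend to $f(E_0)$ as $\epsilon\to0$. Then there are $E_\epsilon\in\mathcal V$, with $E_\epsilon\to E_0$, such that $c_i(\epsilon E_\epsilon)=\epsilon^{\ell(i)}y_i(\epsilon)$ for $i=1:m$ and all small $\epsilon>0$.
\item[{\rm(ii)}] The set $\{f(E):\|E\|_\star\leq1\}$ contains a neighborhood of $0$ in $\C^m$.
\end{itemize}
\end{lemma}

\begin{proof}
We use Rouch\'e's theorem in several variables \cite{Llo}, in the following form. Let $\Phi$ and $\tilde\Phi$ be holomorphic maps into $\C^m$, defined near a closed ball of $\C^m$, with $\|\tilde\Phi-\Phi\|_2<\|\Phi\|_2$ on its boundary. If $\Phi$ has a zero in the ball, then so has $\tilde\Phi$.

Define $\Phi(G)=f(E_0+G)-f(E_0)$ for $G\in\mathcal U\cong\C^m$. By Lemma \ref{lem:sub}, homogeneity and compactness, $\max_i|f_i(G)|/\|G\|_\star^{\ell(i)}$ is bounded away from zero on $\mathcal U\setminus\{0\}$. Moreover, $\Phi_i-f_i$ is a polynomial in $G$ of degree less than $\ell(i)$. So the zero set of $\Phi$ is bounded. Being a complex algebraic set, it is finite, and $0$ is an isolated zero of $\Phi$.

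By Lemma \ref{lem:coef}, the maps with components $\epsilon^{-\ell(i)}c_i(\epsilon(E_0+G))-y_i(\epsilon)$ converge to $\Phi$ uniformly on bounded sets. Hence they have a zero in any given small ball around $0$, once $\epsilon$ is small enough. Taking a zero $G_\epsilon$ of least norm and $E_\epsilon=E_0+G_\epsilon$ proves (i). For (ii), take $E_0=0$ and $\tilde\Phi=\Phi-y$ with $y$ small.
\end{proof}

{\em Proof of Theorem {\rm\ref{thm:exact}}}.
Let $b\in\mathcal B_\star$, and let $E_0$ be an associated perturbation as in \eqref{eq:B}. Put $y_i(\epsilon)=\epsilon^{\gamma i-\ell(i)}b_i$ for $i\in\mathcal F$, and $y_i(\epsilon)=f_i(E_0)$ otherwise. Then $y(\epsilon)\to f(E_0)$, and the perturbations given by Lemma \ref{lem:real}(i) satisfy $b(\epsilon,E_\epsilon)\to b$. For any $t>1$ we have $\|E_\epsilon\|_\star\leq t$ when $\epsilon$ is small. Therefore
$$\liminf_{\epsilon\to0}\ \sup_{\|E\|_\star\leq\epsilon}\epsilon^{-\gamma}|z_j(E)|\ \geq\ t^{-\gamma}\rho_j(b).$$
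Letting $t\to1$ and using Lemma \ref{lem:red}, we find that the limit exists and equals the stated maximum.

By Lemma \ref{lem:real}(ii), $\mathcal B_\star$ contains a vector $b$ whose only nonzero entry is $b_M$. For this vector, $\rho_j(b)=|b_M|^{1/M}>0$.

Finally, let $m_1>m_l$ and $\gcd(l,M)=1$. If $i\in\mathcal E$, then $l$ divides $\ell(i)$, while $\ell(i)\leq l$ by the proof of Proposition \ref{prop:upper}. So $\mathcal E=\{M\}$. The same proposition gives $\rho_j(b)\leq|b_M|^{1/M}$, and equality holds when the unrestricted entries of $b$ are set to zero. This proves \eqref{eq:coprime}. \endproof

\section{Comparisons of the condition numbers of multiple eigenvalues}\label{sec:comp}
We first compare the two homogeneous families and then turn to the non-homogeneous one. Condition (W) is not needed in this section.

\subsection{The Dedieu-Tisseur and the Stewart-Sun condition numbers}
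By Theorem \ref{thm:ABD}, for a simple eigenvalue the two numbers agree within a factor $\sqrt{k+1}$, whatever the size $n$. Equivalence of norms would give a factor that grows with $n$. The next theorem avoids this growth for every Jordan structure.

\begin{theorem}\label{thm:comp}
Let $(\alpha_0,\beta_0)$ be any eigenvalue of a regular matrix polynomial of grade $k$. For $j=1:m$,
\begin{equation}\label{eq:comp}
\big((k+1)\min\{j,n\}\big)^{-\gamma_j/2}\,\kappa_\theta^{(j)}\leq\kappa_h^{(j)}\leq\kappa_\theta^{(j)}.
\end{equation}
Under condition {\rm(a)} or {\rm(b)} of Theorem {\rm\ref{thm:main}},
\begin{equation}\label{eq:ratio}
\kappa_h^{(j)}=\bigg(\frac{\|v\|_2}{\sqrt{\ell(j)}\,\|v\|_1}\bigg)^{\gamma_j}\kappa_\theta^{(j)}.
\end{equation}
\end{theorem}

\begin{proof}
Identity \eqref{eq:ratio} follows from Theorem \ref{thm:main}. The upper bound in \eqref{eq:comp} follows from $\|E\|_\theta\leq\|E\|_h$.

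For the lower bound, let $\|E\|_\theta\leq\epsilon$ with $\epsilon$ small. Suppose that $\zeta$ occurs $d$ times among $z_1(E),\ldots,z_j(E)$. By truncating a canonical system of Jordan chains of $Q+E$ at $\zeta$ \cite{GLR}, we obtain positive integers $d_s$ with sum $d$ and vector polynomials $x_s(z)$ of degree less than $d_s$, such that the $x_s(\zeta)$ are linearly independent and
\begin{equation}\label{eq:chain}
(Q(z)+E(z))\,x_s(z)=O\big((z-\zeta)^{d_s}\big).
\end{equation}
Doing this for every distinct $\zeta$ gives polynomials with $j$ vector coefficients in total. Let $\Pi$ be the orthogonal projector onto the span of these coefficients.

Since $\Pi x_s(z)=x_s(z)$, \eqref{eq:chain} also holds with $E\Pi\in\mathcal V$ in place of $E$. Complete the $x_s(z)$ with constant columns to a matrix that is invertible at $\zeta$, and take determinants. This shows that $(z-\zeta)^d$ divides $\det(Q+E\Pi)$. Hence $|z_j(E\Pi)|\geq|z_j(E)|$. As ${\rm rank}\,\Pi\leq\min\{j,n\}$, we have $\|E\Pi\|_h\leq\epsilon\sqrt{(k+1)\min\{j,n\}}$, and the lower bound follows.
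\end{proof}

\begin{remark}\rm
Take the polynomials of Remark \ref{rem:sharp} with $|\alpha_0|=|\beta_0|$ and equal weights. By \eqref{eq:ratio}, they satisfy $\kappa_h^{(j)}/\kappa_\theta^{(j)}=((k+1)l)^{-\gamma_j/2}$, where $l=\ell(j)$. With $\mu=M_l/l$, we have $(j/l)^{\gamma_j/2}\leq\mu^{1/(2\mu)}\leq e^{1/(2e)}<1.21$. So the constant on the left of \eqref{eq:comp} is optimal up to a factor $1.21$, for every grade and every Jordan structure.
\end{remark}

\subsection{The homogeneous and the non-homogeneous condition numbers}
The argument used in \cite{ABD} for simple eigenvalues applies to each of the ordered distances. The resulting factors depend neither on $j$ nor on the Jordan structure.

\begin{theorem}\label{thm:nonhom}
Let $(\alpha_0,\beta_0)$ be any eigenvalue of a regular matrix polynomial $P$, let $\lambda_0=\alpha_0/\beta_0$, and let $1\leq j\leq m$. In ${\rm rev}P(\lambda)=\lambda^kP(1/\lambda)$, let each $B_i$ keep its weight $\omega_i$.
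\begin{itemize}
\item[{\rm(i)}] If $\beta_0\neq0$, then $\kappa_{\rm a}^{(j)}(\lambda_0,P)=(1+|\lambda_0|^2)\,\kappa_\theta^{(j)}$.
\item[{\rm(ii)}] If $\alpha_0\neq0$, then $\kappa_{\rm a}^{(j)}(1/\lambda_0,{\rm rev}P)=(1+|1/\lambda_0|^2)\,\kappa_\theta^{(j)}$.
\item[{\rm(iii)}] If $\alpha_0\beta_0\neq0$, then $\kappa_{\rm r}^{(j)}(\lambda_0,P)=(|\lambda_0|+|\lambda_0|^{-1})\,\kappa_\theta^{(j)}$.
\end{itemize}
\end{theorem}

\begin{proof}
The quotient of $|\tilde\lambda-\lambda_0|$ and the corresponding chordal distance is $(1+|\lambda_0|^2)^{1/2}(1+|\tilde\lambda|^2)^{1/2}$. It tends to $1+|\lambda_0|^2$ as $\Delta P\to0$, uniformly over the perturbed eigenvalues. Hence $d_j(\Delta P)=(1+|\lambda_0|^2+o(1))\chi_j(\Delta P)$, which gives (i) and (iii). Interchanging $\alpha$ and $\beta$ preserves chordal distances, and this gives (ii).
\end{proof}

We deduce the extension of \eqref{eq:nak} to every grade and to blocks of different sizes.

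\begin{corollary}
Let $\lambda_0$ be finite, let $l=\ell(j)$, and let $\hat\xi_s=\lim_{\lambda\to\lambda_0}|\lambda-\lambda_0|^{m_s}\sigma_s(P(\lambda)^{-1})$. Then
$$\kappa_{\rm a}^{(j)}(\lambda_0,P)\leq\bigg(\Big(\sum_{i=0}^k|\lambda_0|^i\omega_i\Big)^l\,\hat\xi_1\cdots\hat\xi_l\bigg)^{1/M_l},$$
with equality under condition {\rm(a)} or {\rm(b)} of Theorem {\rm\ref{thm:main}}.
\end{corollary}

\begin{proof}
For $\lambda=\alpha(z)/\beta(z)$ we have $\lambda-\lambda_0=z/(\beta_0\beta(z))$ and $Q(z)=\beta(z)^kP(\lambda)$. Thus $\xi_s=|\beta_0|^{2m_s-k}\hat\xi_s$. Moreover, $\|v\|_1=|\beta_0|^k\sum_i|\lambda_0|^i\omega_i$ and $|\beta_0|^{-2}=1+|\lambda_0|^2$. Now apply Theorems \ref{thm:main} and \ref{thm:nonhom}.
\end{proof}

\section{A geometric interpretation and the scope of the closed formulas}\label{sec:geom}

\subsection{Interpretation in terms of the Newton diagram and of singular values}
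Plot the points $(i,\ell(i))$, $i=1:m$. The generic exponent $1/m_l$ is the slope of the segment from $(M_{l-1},l-1)$ to $(M_l,l)$. The worst-case exponent $l/M_l$ is the slope of the line from the origin to $(M_l,l)$. The sets $\mathcal E$ and $\mathcal F$ index the points on this line and below it, respectively. The equations $f_i(E)=0$ in \eqref{eq:B} say that a worst perturbation must cancel, to leading order, all the coefficients that lie below the line.

The constant has an interpretation too. By \eqref{eq:xi}, the product of the $l$ smallest singular values of $Q(z)$ is asymptotic to $|z|^{M_l}/(\xi_1\cdots\xi_l)$. So, to leading order, $K_\star\epsilon^{\gamma_j}$ is the distance from the eigenvalue at which their geometric mean equals $\eta_\star\epsilon$. For $l=1$, this is the radius of the pseudospectral component around the eigenvalue.

\subsection{Blocks whose sizes differ by more than one}
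The next example shows that condition (a) of Theorem \ref{thm:main} cannot be relaxed to $m_1-m_l\leq2$. It also shows how Theorem \ref{thm:exact} yields exact values when the bounds \eqref{eq:main} are strict.

\begin{example}\rm
Let $k\in\{3,4\}$ and $\tau>0$, and let all the weights equal one. Consider the eigenvalue $(\alpha_0,\beta_0)=(0,1)$ of
$$P(\lambda)=\begin{bmatrix}\lambda^k&\tau\lambda^2\\0&\lambda\end{bmatrix},\qquad\text{for which}\qquad
Q(z)^{-1}=\begin{bmatrix}z^{-k}&0\\0&z^{-1}\end{bmatrix}\begin{bmatrix}1&-\tau z\\0&1\end{bmatrix}.$$
For every $\tau$ we have $(m_1,m_2)=(k,1)$, $\xi_1=\xi_2=1$ and $\|v\|_1=\|v\|_2=1$. Take $j=k+1$, so that $K_\theta=1$ and $K_h=2^{-1/(k+1)}$. Write $\Delta B_0=[g_{st}]$, and let $g'$ be the $(1,1)$ entry of $\Delta B_1$. Then
$$f_{k-1}=g'-\tau g_{21},\qquad f_k=g_{11},\qquad f_{k+1}=g_{11}g_{22}-g_{12}g_{21}.$$

If $k=3$, then $\mathcal F=\{3\}$ and $\mathcal E=\{2,4\}$. Let $b\in\mathcal B_\theta$ with $\rho=\rho_4(b)>0$. Vieta's formulas give $\rho^4\leq|b_4|\leq|g_{21}|\leq1$ and $|b_2|\leq6|b_4|/\rho^2$. Hence $\tau|g_{21}|\leq1+6|g_{21}|/\rho^2$, and so $\tau\leq\rho^{-4}+6\rho^{-2}\leq7\rho^{-4}$. Therefore
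$$0<\kappa_h^{(4)}\leq\kappa_\theta^{(4)}\leq(7/\tau)^{1/4},$$
and both bounds in \eqref{eq:main} are strict for large $\tau$.

If $k=4$, then $\mathcal F=\{3,4\}$ and \eqref{eq:coprime} applies. We must maximize $|g_{12}g_{21}|$ over the unit ball, subject to $g_{11}=0$ and $g'=\tau g_{21}$. The result is
$$\kappa_\theta^{(5)}=\max\{1,\tau\}^{-1/5},\qquad\kappa_h^{(5)}=\big(2\sqrt{1+\tau^2}\,\big)^{-1/5}.$$
The quotient of these numbers depends on $\tau$. So \eqref{eq:ratio} does not hold for every eigenvalue either.
\end{example}

\section{Conclusions}\label{sec:concl}
We have extended the results of \cite{ABD} from simple eigenvalues to all the condition numbers of an arbitrary eigenvalue of a regular matrix polynomial. The formula for simple eigenvalues becomes an upper bound that is optimal for every Jordan structure. It remains an equality when the relevant blocks differ in size by at most one, or when they are orthogonally decoupled. Outside these cases, the quantities in the bound do not determine the condition numbers in general, and our exact expression, which requires (W), is a constrained maximum rather than a closed formula. For every Jordan structure, the Dedieu-Tisseur and Stewart-Sun numbers are equivalent with constants independent of $n$, and the exact relations between the Stewart-Sun and the non-homogeneous numbers hold unchanged.

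\begin{thebibliography}{99}

\bibitem{ABD} L.~M. Anguas, M.~I. Bueno, and F.~M. Dopico, {\em A comparison of eigenvalue condition numbers for matrix polynomials}, arXiv:1804.09825, 2018.

\bibitem{DT} J.-P. Dedieu and F.~Tisseur, {\em Perturbation theory for homogeneous polynomial eigenvalue problems}, Linear Algebra Appl., 358 (2003), pp.~71--94.

\bibitem{GLR} I.~Gohberg, P.~Lancaster, and L.~Rodman, {\em Matrix Polynomials}, Academic Press, New York, 1982.

\bibitem{HJ} R.~A. Horn and C.~R. Johnson, {\em Topics in Matrix Analysis}, Cambridge University Press, Cambridge, 1991.

\bibitem{KM} K.~Kaveh and P.~Makhnatch, {\em Invariant factors as limit of singular values of a matrix}, arXiv:1811.07706, 2018.

\bibitem{KPM} D.~Kressner, M.~J. Pel\'aez, and J.~Moro, {\em Structured H\"older condition numbers for multiple eigenvalues}, SIAM J. Matrix Anal. Appl., 31 (2009), pp.~175--201.

\bibitem{Lid} V.~B. Lidskii, {\em Perturbation theory of non-conjugate operators}, USSR Comput. Math. Math. Phys., 6 (1966), pp.~73--85.

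\bibitem{Llo} N.~G. Lloyd, {\em Remarks on generalising Rouch\'e's theorem}, J. London Math. Soc. (2), 20 (1979), pp.~259--272.

\bibitem{Mar} M.~Marden, {\em Geometry of Polynomials}, 2nd ed., American Mathematical Society, Providence, 1966.

\bibitem{MBO} J.~Moro, J.~V. Burke, and M.~L. Overton, {\em On the Lidskii--Vishik--Lyusternik perturbation theory for eigenvalues of matrices with arbitrary Jordan structure}, SIAM J. Matrix Anal. Appl., 18 (1997), pp.~793--817.

\bibitem{Nak} Y.~Nakatsukasa, {\em On the condition numbers of a multiple eigenvalue of a generalized eigenvalue problem}, Numer. Math., 121 (2012), pp.~531--544. Section numbers refer to arXiv:1008.1201.

\bibitem{PPY} D.~Panyushev, A.~Premet, and O.~Yakimova, {\em On symmetric invariants of centralisers in reductive Lie algebras}, J. Algebra, 313 (2007), pp.~343--391.

\bibitem{PP} N.~Papathanasiou and P.~Psarrakos, {\em On condition numbers of polynomial eigenvalue problems with nonsingular leading coefficients}, arXiv:0907.3859, 2009.

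\bibitem{SS} G.~W. Stewart and J.-G. Sun, {\em Matrix Perturbation Theory}, Academic Press, Boston, 1990.

\bibitem{Sun} J.-G. Sun, {\em On worst-case condition numbers of a nondefective multiple eigenvalue}, Numer. Math., 69 (1995), pp.~373--382.

\bibitem{Tis} F.~Tisseur, {\em Backward error and condition of polynomial eigenvalue problems}, Linear Algebra Appl., 309 (2000), pp.~339--361.

\bibitem{Wil} J.~H. Wilkinson, {\em The Algebraic Eigenvalue Problem}, Clarendon Press, Oxford, 1965.

\end{thebibliography}

\end{document}
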